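# Constant Potential Primal-Dual Affine Scaling over Arbitrary Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tunçel's constant potential algorithm solves linear programs in $O(nt^2)$ iterations, stays in a wide neighborhood of the central path, and uses no centering. We extend this theorem to conic programs over every regular convex cone equipped with a $\nu$-logarithmically homogeneous self-concordant barrier. From any strictly feasible pair with duality gap at most $2^t$ and centrality $\pi_0$, our algorithm reaches gap $2^{-t}$ in at most $1+40\nu t^2/\pi_0$ iterations. Every iterate except the last has centrality at least $\pi_0/2$. The scaling is a multiple of the primal barrier Hessian plus one rank-one term per block, and for linear programs it is the classical one. For potential parameters $1/(2t)\le\rho\le\sqrt\nu$, our bound is also smaller than the original by a factor of order $t\rho$. A second scaling, which uses the conjugate barrier, gives $O(\nu t^2)$ iterations in a fixed two-norm neighborhood from a sufficiently central start.

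**Keywords:** Conic programming, interior point methods, primal-dual affine scaling, potential function, wide neighborhood, nonsymmetric cones.

## 1 Introduction

This paper concerns primal-dual interior point algorithms whose search direction has no centering component. Monteiro, Adler and Resende [MAR90] proved that such an algorithm can be polynomial for linear and convex quadratic programs. Mizuno and Nagasawa [MN93] controlled its step size by a potential function. Tunçel [Tu92] held the function

$$\psi(x,s;\rho)=\rho\log\mu-\log\frac{\min_j x_js_j}{\mu},\qquad \mu=\frac{x^Ts}{n},$$

constant. He proved that, from a start in a fixed wide neighborhood, $O(n2^{2t\rho}t/\rho)$ iterations reduce the duality gap from $2^t$ to $2^{-t}$. For $\rho=1/(2t)$ this is $O(nt^2)$.

Later work carried bounds of essentially this order to semidefinite programs (de Klerk, Roos and Terlaky [KRT98]) and to monotone linear complementarity problems with superlinear convergence (Potra [Po08]). The faster variants in [MAR90, Po08] use higher-order directions. The methods of [JRT96, RS14] are also called affine scaling methods, but they use different directions, which have a centering effect.

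All these results for the classical direction concern symmetric cones, where centrality can be read from the products $x_js_j$ or from the eigenvalues of $XS$. For general cones, the primal-dual methods of [NTY99, Tu01, Ne12, MT14, SY15, ZFD26] use centering, and with it they attain iteration bounds of order $\sqrt\nu\,t$. We know of no earlier polynomial bound for a centering-free primal-dual algorithm over general cones.

We prove that the theorem of [Tu92], including its wide neighborhood, holds for every regular cone and every $\nu$-logarithmically homogeneous self-concordant barrier $F$. Centrality is measured by the largest $\pi$ for which

$$r:=s+\pi\mu F'(x)$$

lies in the dual cone. Our scaling is $\pi\mu F''(x)$ plus a rank-one term in $r$. Along the resulting direction, $r$ is only rescaled to first order, so it stays in the dual cone whatever the shape of that cone. For $0<\rho\le\sqrt{5\nu}$ and initial centrality $\pi_0$, we obtain the bound

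$$1+\frac{10\,\nu\,(2^{2t\rho}-1)}{\pi_0\,\rho^2}.$$

The result covers, for example, exponential, power, hyperbolicity and sum-of-squares cones, and their products.

For linear programs with the logarithmic barrier, our algorithm is Tunçel's. There we gain a factor of order $t\rho$, so the order $nt^2$ at $\rho=1/(2t)$ is unchanged. With a different barrier, and a start that is central for it, $n$ can be replaced by the dimension of the feasible region.

Several ingredients come from earlier work. The constant potential rule and Proposition 3.2 are from [Tu92]. Gauge measures of centrality appear in [NT98, Tu01]. Building scalings by quasi-Newton updates is due to Tunçel [Tu01], and the integral scaling of Section 5 is from [MT14, DTV25]. The main new points are the level $\pi\mu$ at which the update is applied, inequality (8), and Lemma 3.1.

## 2 Primal-Dual Affine Scaling Algorithm for Conic Programs

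Let $K\subset\mathbb R^n$ be a regular cone, that is, closed, convex, pointed and with nonempty interior. Let $K^*$ be its dual cone and let $A$ have full row rank. The problems are

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\in K\},\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\in K^*\}.$$

Write $\mathcal F_o$ for the set of feasible pairs $(x,s)\in\operatorname{int}K\times\operatorname{int}K^*$, and assume $\mathcal F_o\neq\emptyset$. Arithmetic and barrier evaluations are taken to be exact.

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. Thus $F$ is convex and $C^3$ on $\operatorname{int}K$, tends to $+\infty$ at the boundary, and satisfies

$$F(\tau x)=F(x)-\nu\log\tau,\qquad |F'''(x)[h,h,h]|\le2\|h\|_x^3,$$

where $\|h\|_x^2=h^TF''(x)h$. Let $\|\cdot\|_x^*$ be the dual norm, and put $\tilde s=\tilde s(x):=-F'(x)$. We use the following standard facts ([NN94, Chapter 2], [Ne04, Chapter 4]).

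**(B1)** $F''(x)\succ0$, $\ \tilde s\in\operatorname{int}K^*$, $\ F''(x)x=\tilde s$, and $x^T\tilde s=\nu\ge1$.

**(B2)** If $\|h\|_x\le\omega<1$, then $x+h\in\operatorname{int}K$ and
$$\|F'(x+h)-F'(x)-F''(x)h\|_x^*\le\frac{\omega^2}{1-\omega}.$$
If $\|h\|_x\le1/2$, then $F(x+h)\le F(x)+F'(x)^Th+\|h\|_x^2$.

**(B3)** $\|u\|_x\le u^T\tilde s$ for all $u\in K$.

By (B2), (B3) and closedness, $x-u/(u^T\tilde s)\in K$ for every nonzero $u\in K$. Hence

$$u^Tr\le(x^Tr)(u^T\tilde s)\qquad\text{for all }u\in K,\ r\in K^*.\tag{1}$$

For $(x,s)\in\mathcal F_o$, put $\mu:=x^Ts/\nu$ and define the *centrality*

$$\delta(x,s):=\max\{\pi:\ s-\pi\mu\tilde s\in K^*\}=\min_{u\in K\setminus\{0\}}\frac{u^Ts}{\mu\,u^T\tilde s}.\tag{2}$$

The second expression shows that $\delta$ is positive and continuous. Taking $u=x$ gives $\delta\le1$, and equality holds exactly on the central path $s=\mu\tilde s$. The wide neighborhood and its potential function are

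$$\mathcal N_\infty^-(\pi):=\{(x,s)\in\mathcal F_o:\delta(x,s)\ge\pi\},\qquad \psi(x,s;\rho):=\rho\log\mu-\log\delta(x,s).\tag{3}$$

A *scaling* at $(x,s)$ is a symmetric matrix $H\succ0$ with $Hx=s$. Its *affine scaling direction* is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad H\Delta x+\Delta s=-s.\tag{4}$$

This is the steepest descent direction for the duality gap in the metric given by $H$ and $H^{-1}$.

To define our scaling, write $K=K_1\times\cdots\times K_q$ and $F=\sum_iF_i$, where each $F_i$ is a logarithmically homogeneous self-concordant barrier for $K_i$. The choice $q=1$ is always allowed. For $0<\pi\le\delta(x,s)$, let

$$r:=s-\pi\mu\tilde s\in K^*,\qquad R:=\operatorname{Diag}\left(\frac{r_ir_i^T}{x_i^Tr_i}\right)_{i=1}^q,\qquad H:=\pi\mu F''(x)+R.\tag{5}$$

The $i$th block of $R$ is taken to be zero if $r_i=0$; otherwise $x_i^Tr_i>0$. Blockwise, $H$ is the symmetric rank-one update of $\pi\mu F''(x)$. It does not depend on $(A,b,c)$.

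For a linear program, take $K_i=\mathbb R_+$ and $F_i(x_i)=-\log x_i$. Then $\delta=\min_jx_js_j/\mu$ and $H=X^{-1}S$, so (3) and (4) are the neighborhood, potential and direction of [Tu92].

**Algorithm:**

Given $t\ge1$, $\rho>0$, and $(x^0,s^0)\in\mathcal F_o$ with $(x^0)^Ts^0\le2^t$. For $k=0,1,\dots$, as long as $(x^k)^Ts^k>2^{-t}$:

1. Put $(x,s):=(x^k,s^k)$ and $\pi_k:=\delta(x,s)$. Form $H$ from (5) with $\pi=\pi_k$, and solve (4).
2. If $(x+\Delta x,s+\Delta s)\in K\times K^*$, return this pair, which is optimal.
3. Otherwise, choose $\alpha_k\in(0,1)$ such that $(x^{k+1},s^{k+1}):=(x,s)+\alpha_k(\Delta x,\Delta s)$ lies in $\mathcal F_o$ and has the same value of $\psi$ as $(x,s)$.

## 3 Analysis and Convergence Results for Wide Neighborhoods

Write $(x(\alpha),s(\alpha)):=(x,s)+\alpha(\Delta x,\Delta s)$. Let $\mu(\alpha)$ and $\pi(\alpha)$ be the values of $\mu$ and $\delta$ at this pair, and set

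$$M:=5\nu.$$

For every scaling, (4) gives $\Delta x^T\Delta s=0$. Multiplying the last equation of (4) by $x^T$ and using $Hx=s$, we get

$$\mu(\alpha)=(1-\alpha)\mu.\tag{6}$$

In particular, the pair returned in Step 2 has zero gap. Taking squared $H^{-1}$-norms in the same equation gives

$$\Delta x^TH\Delta x+\Delta s^TH^{-1}\Delta s=\nu\mu.\tag{7}$$

**Proposition 3.1.** *The matrix $H$ in (5) is a scaling, and*

$$R\succeq0,\qquad u^TRu\le(u^Tr)(u^T\tilde s)\quad\text{for all }u\in K.\tag{8}$$

**Proof:** Clearly $R\succeq0$ and $Rx=r$. So $H\succ0$ and $Hx=\pi\mu\tilde s+r=s$. Applying (1) in each block,

$$u^TRu=\sum_{i:\,r_i\ne0}\frac{(u_i^Tr_i)^2}{x_i^Tr_i}\le\sum_i(u_i^Tr_i)(u_i^T\tilde s_i)\le(u^Tr)(u^T\tilde s).$$

The last step holds because all the factors are nonnegative. □

**Proposition 3.2.** *Let $\pi=\delta(x,s)$ and $(x(\alpha),s(\alpha))\in\mathcal F_o$. The step $\alpha$ leaves $\psi$ unchanged if and only if*

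$$\pi(\alpha)=(1-\alpha)^\rho\,\pi.\tag{9}$$

*Consequently, the iterates satisfy*

$$\pi_k=\pi_0\left(\frac{(x^k)^Ts^k}{(x^0)^Ts^0}\right)^{\rho}.\tag{10}$$

**Proof:** Substituting (6) into (3) gives (9). Multiplying over the iterations gives (10). □

The next lemma is the main estimate. Its second part shows that the direction has no hidden centering effect, since $\pi'(0)=0$.

**Lemma 3.1.** *Let $0<\pi\le\delta(x,s)$ and $r=s-\pi\mu\tilde s$. Let $H=\pi\mu F''(x)+R$ be any scaling satisfying (8). If $0\le\alpha\le\frac12\sqrt{\pi/M}$, then $(x(\alpha),s(\alpha))\in\mathcal F_o$ and*

$$\pi(\alpha)\ge\pi-M\alpha^2.\tag{11}$$

*If $\pi=\delta(x,s)$, then also $\pi(\alpha)\le\pi+M\alpha^2$.*

**Proof:** Put $\omega:=\alpha\sqrt{\nu/\pi}$, so that $\alpha\le\omega<1/4$. From (7) and $R\succeq0$,

$$\|\Delta x\|_x^2\le\nu/\pi,\qquad \Delta x^TR\Delta x\le\nu\mu.\tag{12}$$

By (B2), $x(\alpha)\in\operatorname{int}K$, and

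$$\tilde s^+:=\tilde s(x(\alpha))=\tilde s-\alpha F''(x)\Delta x-E,\qquad\text{where }\|E\|_x^*\le\frac{\omega^2}{1-\omega}\le\frac43\omega^2.$$

Let $h:=\frac{\alpha}{1-\alpha}\Delta x$. Since $s(\alpha)=(1-\alpha)s-\alpha H\Delta x$, we have

$$\frac{s(\alpha)}{1-\alpha}=\pi\mu\,(\tilde s^++E')+(r-Rh),\qquad E':=E-\frac{\alpha^2}{1-\alpha}F''(x)\Delta x.\tag{13}$$

As $\nu/\pi\ge1$, (12) gives $\alpha^2\|\Delta x\|_x\le\omega^2$. Hence $\|E'\|_x^*\le\frac83\omega^2$.

Fix a nonzero $u\in K$, and write $\tau:=u^T\tilde s$ and $\tau^+:=u^T\tilde s^+$. By (B3), $\|u\|_x\le\tau$. Therefore

$$|u^TE'|\le\frac83\omega^2\tau,\qquad \tau^+\ge\tau\left(1-\omega-\frac{\omega^2}{1-\omega}\right)\ge\frac23\tau.\tag{14}$$

For the last term of (13), use the Cauchy–Schwarz inequality for $R$, then (8), then the inequality $a-\sqrt{ab}\ge-b/4$:

$$u^T(r-Rh)\ \ge\ u^Tr-\sqrt{(u^Tr)\,\tau\,h^TRh}\ \ge\ -\frac{\tau}{4}\,h^TRh\ \ge\ -\frac49\,\pi\mu\,\omega^2\tau.$$

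The final step uses $h^TRh\le\alpha^2\nu\mu/(1-\alpha)^2\le\frac{16}9\pi\mu\omega^2$, which follows from (12). Combining this with (6), (13) and (14),

$$\frac{u^Ts(\alpha)}{\mu(\alpha)\tau^+}\ \ge\ \pi\left(1-\frac32\Big(\frac83+\frac49\Big)\omega^2\right)\ \ge\ \pi(1-5\omega^2)=\pi-M\alpha^2>0.$$

This holds for every nonzero $u\in K$. So $s(\alpha)\in\operatorname{int}K^*$, and (11) follows from (2).

If $\pi=\delta(x,s)$, let $u$ attain the minimum in (2). Then $u^Tr=0$, and (8) forces $Ru=0$. The last term of (13) is therefore orthogonal to $u$, and (14) gives

$$\pi(\alpha)\le\frac{u^Ts(\alpha)}{\mu(\alpha)\tau^+}\le\pi(1+4\omega^2)\le\pi+M\alpha^2.\qquad\square$$

We now show that Step 3 can always be carried out. Let $\bar\alpha$ be the supremum of those $\alpha\in[0,1]$ with $(x(\alpha),s(\alpha))\in\mathcal F_o$. If Step 3 is reached, then $\bar\alpha<1$, because the cones are closed.

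**Lemma 3.2.** *If $\bar\alpha<1$, then $\pi(\alpha)\to0$ as $\alpha\uparrow\bar\alpha$.*

**Proof:** Suppose that $\pi(\alpha)\ge\epsilon>0$ along a sequence tending to $\bar\alpha$. On this sequence,

$$s(\alpha)-\epsilon\mu(\alpha)\tilde s(x(\alpha))\in K^*.\tag{15}$$

Multiply by $x^T$. Since $\mu(\bar\alpha)>0$, the numbers $x^T\tilde s(x(\alpha))$ are bounded. By convexity and (B1),

$$F(x(\alpha))\le F(x)-\nu+x^T\tilde s(x(\alpha)).$$

So $F$ is bounded above along the sequence, and $x(\bar\alpha)\in\operatorname{int}K$. Passing to the limit in (15) gives $s(\bar\alpha)\in\operatorname{int}K^*$. This contradicts the definition of $\bar\alpha$. □

**Lemma 3.3.** *Let $0<\rho\le\sqrt M$, $\pi=\delta(x,s)$ and $\bar\alpha<1$. Then (9) has a root in $(0,\bar\alpha)$, and every such root exceeds $\rho\pi/(2M)$.*

**Proof:** Let $0<\alpha\le\rho\pi/(2M)$. Since $\pi\le1$, we have $\alpha\le\frac12\sqrt{\pi/M}$ and $\rho\alpha\le\frac12$. By (11),

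$$\frac{\pi(\alpha)}{\pi}\ \ge\ 1-\frac{\rho\alpha}{2}\ >\ e^{-\rho\alpha}\ \ge\ (1-\alpha)^\rho.\tag{16}$$

So there is no root in this range. By Lemma 3.2, the inequality is reversed near $\bar\alpha$, and continuity gives a root. □

The root need not be unique, and any root may be used.

**Theorem 3.1.** *Let $K$ be a regular cone with a $\nu$-logarithmically homogeneous self-concordant barrier, and let $0<\rho\le\sqrt{5\nu}$. Let $(x^0,s^0)\in\mathcal F_o$ have gap at most $2^t$ and centrality $\pi_0$. Then the algorithm of Section 2 finds a feasible pair with gap at most $2^{-t}$ in at most*

$$1+\frac{10\,\nu\,(2^{2t\rho}-1)}{\pi_0\,\rho^2}$$

*iterations. Every iterate except the last lies in $\mathcal N_\infty^-(2^{-2t\rho}\pi_0)$.*

**Proof:** By (9) and Lemma 3.3, each execution of Step 3 gives

$$\frac1{\pi_{k+1}}=\frac{(1-\alpha_k)^{-\rho}}{\pi_k}\ge\frac{1+\rho\alpha_k}{\pi_k}\ge\frac1{\pi_k}+\frac{\rho^2}{2M}.$$

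Iteration $k$ is executed only if $(x^k)^Ts^k>2^{-t}$. In that case (10) gives $\pi_k>2^{-2t\rho}\pi_0$, and so

$$\frac1{\pi_0}+\frac{k\rho^2}{2M}\le\frac1{\pi_k}<\frac{2^{2t\rho}}{\pi_0}.$$

Hence $k<2M(2^{2t\rho}-1)/(\pi_0\rho^2)$. □

For $\rho=1/(2t)$, the bound is $1+40\nu t^2/\pi_0$ and the neighborhood is $\mathcal N_\infty^-(\pi_0/2)$. For constant $\pi_0$, the comparison with [Tu92] is as follows.

| $\rho$ | [Tu92], linear programs ($\nu=n$) | Theorem 3.1, all regular cones |
|---|---|---|
| $1/(2t)$ | $O(nt^2)$ | $O(\nu t^2)$ |
| $1$ | $O(n2^{2t}t)$ | $O(\nu2^{2t})$ |
| $\sqrt\nu$ | $O(\sqrt n\,2^{2t\sqrt n}t)$ | $O(2^{2t\sqrt\nu})$ |

**Remark 3.1.** Evaluating $\delta$ requires a ratio test in $K^*$. Both this test and the line search can be avoided if a number $0<\hat\pi_0\le\delta(x^0,s^0)$ is known. Form (5) with $\pi=\hat\pi_k$, and set

$$\alpha_k:=\frac{\rho\hat\pi_k}{10\nu},\qquad\hat\pi_{k+1}:=(1-\alpha_k)^\rho\hat\pi_k,$$

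omitting Step 2. Lemma 3.1 and the computation in (16) give $\delta(x^k,s^k)\ge\hat\pi_k$ by induction. The proof of Theorem 3.1 then applies with $\hat\pi_k$ in place of $\pi_k$. This version accesses the cone only through $F'$ and $F''$.

**Corollary 3.1.** *Consider a linear program over a full-dimensional pointed polyhedron $P\subset\mathbb R^d$ with any number of facets. It has a conic form and a barrier for which the algorithm, with $\rho=1/(2t)$, needs at most $1+40(d+1)t^2/\pi_0$ iterations from any strictly feasible pair with gap at most $2^t$. Here $\pi_0$ is the centrality of that pair for this barrier.*

**Proof:** Let $K$ be the closed conic hull of $P\times\{1\}$, which is regular, and fix the last coordinate to be $1$. Every regular cone in $\mathbb R^{d+1}$ has a logarithmically homogeneous self-concordant barrier with parameter at most $d+1$ (Hildebrand [Hi14]). Apply Theorem 3.1 with $q=1$. □

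For a standard form problem with $m$ equations, one may take $d=\min\{m,n-m\}$ by working with the primal or the dual. The corollary counts iterations only, since this barrier is not known to be efficiently computable.

## 4 A More General Framework: Compatible Scalings

In [Tu92], a potential function is matched to a neighborhood. Over a general cone, the scaling has to be matched to the neighborhood as well. We call a scaling $H$ *compatible at level $\pi$* if $R:=H-\pi\mu F''(x)$ satisfies (8) with $r=s-\pi\mu\tilde s\in K^*$. Lemma 3.1 was proved for all such scalings. So Theorem 3.1 holds whenever iteration $k$ uses a scaling compatible at level $\pi_k$.

Examples:

**Ex. 1.** The scaling (5), including $X^{-1}S$ for linear programs.

**Ex. 2.** Let $K$ be the semidefinite cone and $F=-\log\det$, so that $\delta=\lambda_{\min}(XS)/\mu$. The Nesterov–Todd scaling [NT98] and the scaling $U\mapsto\frac12(SUX^{-1}+X^{-1}US)$ are both compatible at every level $\pi\le\delta$.

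To see this, apply a congruence making $X=I$ and $S=\operatorname{Diag}(\lambda_i)$. The two scalings multiply $U_{ij}$ by $\sqrt{\lambda_i\lambda_j}$ and by $(\lambda_i+\lambda_j)/2$, respectively. Both factors are at least $\pi\mu$, so $R\succeq0$. For $U\succeq0$,

$$\langle U,RU\rangle\le\sum_{i,j}(\lambda_i-\pi\mu)U_{ij}^2\le\sum_{i,j}(\lambda_i-\pi\mu)U_{ii}U_{jj}=\langle U,S-\pi\mu I\rangle\operatorname{tr}U.$$

**Ex. 3.** On a product cone, different blocks may use different scalings from Ex. 1 and Ex. 2, with the common number $\pi\mu$. The blockwise inequalities add up as in Proposition 3.1. □

Compatibility implies that $Ru=0$ whenever $u\in K$ and $u^Tr=0$. This condition cannot be dropped for a scaling that is chosen without reference to the problem data.

**Proposition 4.1.** *Let $H$ be any scaling at $(x,s)\in\operatorname{int}K\times\operatorname{int}K^*$, and define $r$ and $R$ using $\pi=\delta(x,s)$. Suppose that $Ru\neq0$ for some $u\in K$ with $u^Tr=0$. Then there are data $(A,b,c)$ making $(x,s)$ feasible, and $\gamma>0$, such that $\pi(\alpha)\le\pi-\gamma\alpha$ for all small $\alpha>0$.*

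**Proof:** Put $g:=Ru$. Since $Rx=r$, we have $g^Tx=0$. For large $N$, the vector $w:=g-Nx$ satisfies $s^Tw<0$ and $g^Tw>0$.

Choose $A$ whose null space is spanned by $w$, and let $b:=Ax$ and $c:=s$. Then (4) gives $\Delta x=-\dfrac{s^Tw}{w^THw}\,w$, so $g^T\Delta x>0$. Identity (13) holds for every scaling, with $E'=O(\alpha^2)$. Therefore

$$\pi(\alpha)\le\frac{u^Ts(\alpha)}{\mu(\alpha)\,u^T\tilde s^+}=\pi-\alpha\,\frac{g^T\Delta x}{\mu\,u^T\tilde s}+O(\alpha^2).\qquad\square$$

The counting argument also applies to other measures of centrality.

**Theorem 4.1.** *Let $\delta:\mathcal F_o\to(-\infty,1]$ be continuous, define $\psi$ by (3) where $\delta>0$, and let $M\ge1$. Suppose that at each pair with $\pi=\delta(x,s)>0$ a scaling is given such that:*

*(a) for $0\le\alpha\le\frac12\sqrt{\pi/M}$, the pair $(x(\alpha),s(\alpha))$ lies in $\mathcal F_o$ and $\pi(\alpha)\ge\pi-M\alpha^2$;*

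*(b) if $\bar\alpha<1$, then $\limsup_{\alpha\uparrow\bar\alpha}\pi(\alpha)\le0$.*

*If $0<\rho\le\sqrt M$ and $\pi_0>0$, then the algorithm with this potential and these scalings stops within $1+2M(2^{2t\rho}-1)/(\pi_0\rho^2)$ iterations.*

**Proof:** Proposition 3.2 uses only (3) and (6), and (9) keeps every $\pi_k$ positive. Conditions (a) and (b) replace Lemmas 3.1 and 3.2 in the proof of Lemma 3.3. The proof of Theorem 3.1 uses nothing else. □

**Remark 4.1.** Following [Tu92, Remark 3.2], let $\delta$ be given by (2), fix $0<\beta<\delta(x^0,s^0)$, and use $\delta-\beta$ in the potential. Keep the scaling of Section 2. Conditions (a) and (b) hold with $M=5\nu$, and every pair produced by Step 3 lies in $\mathcal N_\infty^-(\beta)$.

Such a pair dominates a fixed multiple of every optimal pair $(x^*,s^*)$. Indeed, $(x-x^*)^T(s-s^*)=0$ gives $s^Tx^*+x^Ts^*=\nu\mu$. By (B3), $\|x^*\|_x\le\tilde s^Tx^*\le\nu/\beta$. By (1), $u^Ts^*\le\nu\mu\,u^T\tilde s\le(\nu/\beta)u^Ts$ for all $u\in K$. Thus

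$$x-\frac\beta\nu x^*\in K,\qquad s-\frac\beta\nu s^*\in K^*.$$

If this variant runs indefinitely without the gap test, its gap tends to zero by Theorem 4.1. Every limit point is then a maximally complementary optimal pair. This is the conic form of the argument of Güler and Ye [GY93].

## 5 Analysis and Convergence Results for Two-Norm Neighborhoods

The two-norm distance from the central path is

$$\chi(x,s):=\|s/\mu-\tilde s\|_x^*,$$

which equals $\|Xs/\mu-e\|_2$ for linear programs. We control it through the conjugate barrier $F_*(s):=\sup_x\{-s^Tx-F(x)\}$. This is a $\nu$-logarithmically homogeneous self-concordant barrier for $K^*$. With $\tilde x:=-F_*'(s)$, it satisfies [NN94]

$$-F'(\tilde x)=s,\qquad F_*(s)=-\nu-F(\tilde x),\qquad F_*''(s)=F''(\tilde x)^{-1}.$$

The functional proximity measure of [NT98, NTY99] is

$$\Omega(x,s):=F(x)+F_*(s)+\nu\log\mu+\nu=F(x)-F(\mu\tilde x).$$

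The self-concordant function $f(z):=F(z)+s^Tz/\mu$ has minimizer $\mu\tilde x$. Moreover, $f(x)-f(\mu\tilde x)=\Omega$, and the Newton decrement of $f$ at $x$ is $\chi$. The standard decrement estimates [Ne04, Section 4.1] give

$$\chi-\log(1+\chi)\le\Omega,\qquad\text{and}\qquad\Omega\le\chi^2\ \text{ if }\chi\le\tfrac12.\tag{17}$$

In this section we take $\delta:=\exp(-2\Omega)$, so that $\psi=\rho\log\mu+2\Omega$. We use the integral scaling

$$H:=\mu\int_0^1F''(z(v))\,dv,\qquad z(v):=x+v(\mu\tilde x-x).\tag{18}$$

It satisfies the two secant equations of [Tu01]:

$$Hx=s,\qquad H\tilde x=\tilde s.\tag{19}$$

These follow by integrating two consequences of (B1):

$$\frac d{dv}\big[vF'(z(v))\big]=-F''(z(v))\,x,\qquad\frac d{dv}\big[(1-v)F'(z(v))\big]=F''(z(v))\,\mu\tilde x.$$

The next lemma bounds the distortion of $H$ at any distance from the central path.

**Lemma 5.1.** *With $\xi:=\exp(2\Omega+4)$, we have $\mu F''(x)\preceq\xi H$ and $\mu F_*''(s)\preceq\xi H^{-1}$.*

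**Proof:** The claim is immediate if $x=\mu\tilde x$. Otherwise, put $\sigma(v):=\|\mu\tilde x-x\|_{z(v)}>0$ and $\ell:=\int_0^1\sigma(v)\,dv$. The derivative of $F(z(v))$ vanishes at $v=1$, so integration by parts gives

$$\Omega=\int_0^1v\,\sigma(v)^2\,dv.$$

Self-concordance gives $|(1/\sigma)'|\le1$. Hence $\eta(v):=1/\sigma(v)-v$ is nonincreasing, with $\eta(0)>0$, and

$$\ell-\Omega=\int_0^1\frac{\eta(v)}{(\eta(v)+v)^2}\,dv.$$

Let $v_0\in(0,1]$ solve $\eta(v_0)=v_0$, and take $v_0=1$ if there is no solution. For $v<v_0$ we have $\eta(v)\ge v_0$, so the integrand is at most $1/v_0$. For $v>v_0$ we have $\eta(v)\le v_0$, so the integrand is at most $v_0/v^2$. Thus $\ell\le\Omega+2$.

Self-concordance also gives $|F'''(z)[h,h,w]|\le2\|h\|_z^2\|w\|_z$. So any two Hessians on the segment agree within a factor $\exp(2\ell)\le\xi$. Consequently,

$$\xi^{-1}\mu F''(x)\preceq H\preceq\xi\mu F''(\mu\tilde x)=\xi\,\big(\mu F_*''(s)\big)^{-1}.\qquad\square$$

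**Lemma 5.2.** *The measure $\exp(-2\Omega)$ and the scaling (18) satisfy (a) and (b) of Theorem 4.1 with $M=110\nu$.*

**Proof:** Let $\pi=\exp(-2\Omega)$, and let $\|\cdot\|_s$ be the local norm of $F_*$. By (7) and Lemma 5.1,

$$\|\Delta x\|_x^2+\|\Delta s\|_s^2\le\xi\nu\le55\nu/\pi.$$

So for $0\le\alpha\le\frac12\sqrt{\pi/M}$, both steps have local norm less than $1/2$, and the new pair is in $\mathcal F_o$. By (19) and (4),

$$\tilde s^T\Delta x+\tilde x^T\Delta s=\tilde x^T(H\Delta x+\Delta s)=-\nu.$$

Now apply (B2) to $F$ and $F_*$. As in the predictor analyses of [NT98, Ne12], the first-order terms cancel:

$$\Omega(x(\alpha),s(\alpha))-\Omega(x,s)\le\nu\alpha+\frac{55\nu\alpha^2}{\pi}+\nu\log(1-\alpha)\le\frac{55\nu\alpha^2}{\pi}.$$

Hence $\pi(\alpha)\ge\pi\exp(-110\nu\alpha^2/\pi)\ge\pi-M\alpha^2$, which proves (a).

If $\bar\alpha<1$, then $\mu(\bar\alpha)>0$. Both barriers are bounded below along the step, and at least one tends to $+\infty$ as $\alpha\uparrow\bar\alpha$. This proves (b). □

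**Theorem 5.1.** *Let $K$ and $F$ be as in Theorem 3.1, and let $0<\beta<1$. Suppose that $(x^0,s^0)\in\mathcal F_o$ has gap at most $2^t$ and $\chi(x^0,s^0)\le\beta/4$. With the scaling (18), the potential $\rho\log\mu+2\Omega$ and $\rho=\beta^2/(4t)$, the algorithm stops in $O(\nu t^2/\beta^2)$ iterations. Every iterate except the last satisfies $\chi\le\beta$.*

**Proof:** By (17), the initial value of $\Omega$ is at most $\beta^2/16$, so $\pi_0\ge\exp(-1/8)$. Since $2t\rho<1$, we have $2^{2t\rho}-1\le2t\rho$. Theorem 4.1 and Lemma 5.2 therefore give at most $1+4Mt/(\pi_0\rho)=O(\nu t^2/\beta^2)$ iterations.

The potential is constant, so every iterate with gap greater than $2^{-t}$ satisfies

$$\Omega\le\frac{\beta^2}{16}+\rho t\log2<\frac{\beta^2}{4}\le\beta-\log(1+\beta).$$

By (17), $\chi\le\beta$. □

## 6 Conclusion

Constant potential affine scaling does not depend on the coordinate structure of linear programming or on the symmetry of the cone. A logarithmically homogeneous self-concordant barrier is enough, provided that the scaling is matched to the neighborhood. For the wide neighborhood, a rank-one correction of the primal Hessian in each block suffices, and the bound is linear in $1/\pi_0$ from every strictly feasible start. For the two-norm neighborhood, the integral scaling plays the same role.

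The bounds remain quadratic in $t$, and thus weaker than those available with centering. They are exponential when $\rho t$ is large. We have not proved matching lower bounds, and we have not analyzed inexact evaluation of the barrier or of the integral (18).
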